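# Low-degree hardness and instability of nonconvex sparse regression on Gaussian data beyond the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with a bounded, piecewise quadratic penalty, such as SCAD or MCP, for an $M\times N$ i.i.d. Gaussian design with Gaussian noise and $M/N\to\alpha$. Suppose that no replica symmetric solution is stable or marginal in the sense of de Almeida and Thouless (AT). We prove that normalized polynomials of degree $o(N)$ then have vanishing probability of coming within $\delta\sqrt N$ of any point of norm $O(\sqrt N)$ that minimizes the objective in a macroscopic ball around itself. For SCAD, MCP and $\ell_0$ this includes the global minimizer, and polynomials of degree $d=o(N)$ leave an optimality gap of order at least $N/d$. No curvature or overlap gap is assumed. In the same phase, these minimizers cannot be predicted from all but $K$ of the observations, except with probability $O(K^{-1/5})$ uniformly in $N$. The AT condition is sharp for SCAD and MCP with pure-noise data, the setting of Sakata and Xu. When it holds strictly, a bounded number of steps of approximate message passing approximates such a minimizer to any fixed accuracy, and this minimizer is insensitive to $o(N)$ observations. It is the global minimizer when $\alpha\ge1$.

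## 1. Introduction

Breiman [1] observed that subset selection can react violently to a small change of the data. The smoothly clipped absolute deviation (SCAD) penalty [2] and the minimax concave penalty (MCP) [3] were designed to remove the bias of the LASSO while keeping the estimator continuous in the data. This continuity is checked in one dimension. When the numbers of variables and observations are comparable, two questions remain: when can the estimator be computed, and when does its continuity survive?

Sakata and Xu [4] proposed an answer from spin glass theory. They derived approximate message passing (AMP) for SCAD and found that its fixed point loses stability on the de Almeida–Thouless (AT) line [5] of the replica symmetric (RS) solution. They also observed that coordinate descent (CD) [6] stops finding a unique solution near the same line, and conjectured that the two algorithms have the same threshold. This suggests that the line is a property of the estimator and not of a particular algorithm. We prove this for the class of algorithms whose output is not highly sensitive to the data.

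### 1.1. Penalties and thresholding functions

We call $J:\mathbb R\to[0,\infty)$ *admissible* if it is bounded and lower semicontinuous, vanishes exactly at $0$, and is piecewise quadratic with finitely many pieces. Examples are the $\ell_0$ penalty $\lambda\mathbf 1_{x\neq0}$ and the even continuous penalties given for $x>0$ by

$$J'_{\rm SCAD}(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\},\qquad J'_{\rm MCP}(x)=\Big(\lambda-\frac xa\Big)_+ .$$

Their concavities are $\kappa=1/(a-1)$ and $\kappa=1/a$, respectively.

For $s>0$, let $\eta_s(t)$ be the largest minimizer of $\frac s2(x-t)^2+J(x)$. For admissible $J$, this function is nondecreasing and piecewise affine with finitely many pieces, and $\eta_s(t)-t$ is bounded. The minimizer is unique except at the jumps. For SCAD and MCP, $\eta_s$ is continuous exactly when $s>\kappa$.

### 1.2. Overview of earlier work

Vilucchio *et al* [7] combined Gordon's inequality with AMP to prove the RS formula for weakly convex problems. They assume the AT condition at a global extremizer of a low-dimensional problem. The same condition appears in the Kac–Rice analysis of Montanari and Saeed [8]. The idea that one new example relocates the ground state beyond the AT line is a heuristic of the cavity method [9, 10].

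Lower bounds for low-degree and Lipschitz algorithms usually rest on an overlap gap [11, 12]. Sharp algorithmic thresholds for perceptron-type objectives [13, 14] describe what can be attained at leading order in $N$, which need not separate the optimum from the output of an algorithm. Huang and Sellke [15] proved hardness up to degree $o(N)$ for *gapped* local optima of the Sherrington–Kirkpatrick model. Gong *et al* [16] treated *isolated* perceptron solutions without an overlap gap. A global minimizer in a glassy phase need not be gapped or isolated.

Disorder chaos is known for spin glasses [17, 18] and obstructs stable sampling [19]. For shattered Gibbs measures it has been proved on the scale $1/N$ [20]. Our argument reaches that scale without any description of the glassy phase.

### 1.3. Main contributions

The design and the noise are Gaussian throughout. The theorems are stated in Section 2.

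- We show that a bounded minimizer on a macroscopic ball must have RS statistics if it can be predicted from slightly reduced data. We also show that no point has RS statistics that violate the AT condition (Section 3).
- Beyond the AT line, we deduce hardness up to degree $o(N)$ and an optimality gap of order $N/d$. We also deduce that the minimizer depends macroscopically on a bounded number of observations. These results allow a bounded true signal (Sections 4 and 6.1).
- For SCAD and MCP with pure-noise data, we prove the converse under the strict AT condition alone. The minimizer found is global for $\alpha\ge1$. For $\alpha<1$ it is an interior minimizer over a Euclidean ball centred at the origin (Section 5).
- For SCAD and MCP with $\kappa<1$ beyond the AT line, $c\log N$ sweeps of CD do not approach the global minimizer (Section 6.2).

## 2. Problem settings

Let $M/N\to\alpha\in(0,\infty)$. The matrix $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries, and $y=Ax^\circ+w$, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$ and $\sigma>0$. The signal $x^\circ$ is deterministic with uniformly bounded entries, and its empirical law converges to that of a variable $X_0$. The model of [4] has $x^\circ=0$. The objective is

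$$H(x)=\tfrac12|y-Ax|^2+\sum_{i=1}^NJ(x_i).$$

Here $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. For vectors of any length we put $\langle u,v\rangle=u\cdot v/M$ and $\|v\|=|v|/\sqrt M$. The root mean square prediction error of $x$ is

$$\tau(x)=(\sigma^2+\|x-x^\circ\|^2)^{1/2}.$$

"With high probability" means with probability tending to one. Constants $c,C$ do not depend on $N$. We fix $C_A$ such that

$$\Omega=\{\|A\|_{\rm op}\le C_A,\ \|w\|\le2\sigma\}$$

has probability at least $1-e^{-cN}$.

**RS solutions.** Let $Z$ be standard normal and independent of $X_0$. An *RS solution* is a pair $(s,\tau)\in(0,1]\times[\sigma,\infty)$ such that $\eta_s$ is continuous and

$$\tau^2=\sigma^2+\frac1\alpha\mathbb E\big(\eta_s(X_0+\tau Z)-X_0\big)^2,\qquad 1-s=\frac1\alpha\mathbb E\,\eta_s'(X_0+\tau Z).\tag{1}$$

Its AT parameter is

$$\mathcal A=\frac1\alpha\mathbb E\,\eta_s'(X_0+\tau Z)^2 .$$

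In the notation of [4], $s=\hat Q$, $\tau^2=E$, and $\mathcal A>1$ is the AT instability. We say that the parameters lie in the *stable phase* if some RS solution has $\mathcal A<1$. They lie in the *unstable phase* if no RS solution has $\mathcal A\le1$. Uniqueness of the solution is not assumed.

**Algorithms.** The data are equivalent to the standard Gaussian matrix $G=(w/\sigma,\sqrt MA)$. A map $f(G)\in\mathbb R^N$ in the Gaussian Sobolev space has *sensitivity at most $d$* if

$$\mathbb E|\nabla f|^2\le dN.$$

A polynomial of degree $D$ in $(y,A)$ with $\mathbb E|f|^2\le C_0N$ has sensitivity at most $C_0D$. An $L$-Lipschitz map has sensitivity at most $L^2$. Independent internal randomness is handled by conditioning.

**Minimizers.** Fix $\delta_0>0$ and a compact set $\mathcal T\subset[\sigma,\infty)$. For $\Delta\ge0$, define

$$\mathcal M(\Delta)=\{x:\ \tau(x)\in\mathcal T,\ \ H(x)\le H(x')+\Delta\ \text{ whenever }\|x'-x\|\le\delta_0\}.$$

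The first two theorems use the following hypothesis. In the unstable phase it holds for every $\mathcal T$.

**(U)** $J$ is admissible, and every RS solution with $\tau\in\mathcal T$ has $\mathcal A>1$.

**Theorem 1 (hardness).** *Assume (U). There are $\delta,C>0$ such that for all large $N$, all $1\le d\le N$ and $\Delta\ge0$, and every $f$ of sensitivity at most $d$,*

$$\mathbb P\big(\|f-x\|\le\delta\text{ for some }x\in\mathcal M(\Delta)\big)\le C\,\frac dN\Big(1+\Delta+\log\frac Nd\Big).$$

**Theorem 2 (instability).** *Assume (U). There are $\delta,C>0$ such that the following holds for all large $N$ and all $1\le K\le M$. Let $\hat x$ depend on the data only through the function $H$. Let $\bar x$ be any function of the first $M-K$ observations. Then*

$$\mathbb P\big(\hat x\in\mathcal M(0),\ \|\hat x-\bar x\|\le\delta\big)\le CK^{-1/5}.$$

For the converse, we run the AMP of [4] with its parameters fixed at an RS solution:

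$$\omega^t=y-Ax^t+(1-s)\omega^{t-1},\qquad z^{t+1}=x^t+A^{\mathsf T}\omega^t,\qquad x^{t+1}=\eta_s(z^{t+1}).\tag{2}$$

We start from $\omega^{-1}=0$ and a constant vector $x^0$ with $\|x^0\|^2=\tau^2-\sigma^2$.

**Theorem 3 (converse).** *Let $J$ be SCAD or MCP, let $x^\circ=0$, and let $(s,\tau)$ be an RS solution with $\mathcal A<1$. There is $\tau_+>\tau$, with $\tau_+=\infty$ if $\alpha\ge1$, such that the following hold for $\mathcal B=\{x:\tau(x)\le\tau_+\}$.*

1. *For every $\varepsilon>0$ there are $t$ and $\gamma>0$ such that, with high probability, every $x\in\mathcal B$ with $H(x)\le\min_{\mathcal B}H+\gamma M$ satisfies $\|x-x^t\|\le\varepsilon$.*
2. *For fixed $t$, $\tau(x^t)\to\tau$ in probability, and $x^t$ agrees on $\Omega$ with a map of bounded sensitivity.*
3. *Replacing $o(N)$ observations by independent copies moves a minimizer of $H$ over $\mathcal B$ by $o(1)$ in $\|\cdot\|$, in probability.*

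Since $\tau_+>\tau$, the minimizer in Theorem 3 also minimizes $H$ in a ball of fixed radius around itself.

## 3. Cavity analysis

### 3.1. Construction of the cavity

Fix $k\le cN$. Independently of the data, draw a uniform $k$-subset $S$ of the columns and a matrix $B'\in\mathbb R^{M\times k}$ with i.i.d. $\mathcal N(0,1/M)$ entries. Write the polar decomposition

$$B=[A_S,B']=U\Sigma,\qquad U^{\mathsf T}U=I_{2k},\quad\Sigma=(B^{\mathsf T}B)^{1/2}.$$

The cavity is made by projecting out the range of $B$. Let $\mathcal G_k$ be the $\sigma$-field generated by $S$, $B$ and $(I-UU^{\mathsf T})[w,A_{S^c}]$. Given $\mathcal G_k$, the vector $U^{\mathsf T}w$ and the matrix $\Gamma=U^{\mathsf T}A_{S^c}$ are independent, with i.i.d. entries $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1/M)$. This single operation removes both variables and observations, so one susceptibility will govern both.

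Let $\hat x=\hat x(G)$ be any estimator, and put $r=y-A\hat x$ and $v=A^{\mathsf T}r$. Let $\mathcal R$ be the event that the sample $(S,B')$ is representative in the following sense:

- **(R1)** $|\hat x_S|^2\le C_1k$.
- **(R2)** The empirical laws of $(x_j^\circ,\hat x_j,v_j)$ over $S$ and over all $j$ are within $\epsilon_k$ in the bounded Lipschitz metric.
- **(R3)** The numbers $k^{-1}|B'^{\mathsf T}r|^2$ and $k^{-1}B'^{\mathsf T}r\cdot B'^{\mathsf T}w$ are within $\epsilon_k$ of $\|r\|^2$ and $\langle r,w\rangle$.

On $\Omega\cap\{\tau(\hat x)\in\mathcal T\}$ all these vectors have bounded norm $\|\cdot\|$. By Markov's inequality and the law of large numbers, we can fix $C_1$ and $\epsilon_k\to0$, independent of $N$ and $\hat x$, such that

$$\mathbb P(\mathcal R\mid G)\ge\tfrac12\qquad\text{on }\Omega\cap\{\tau(\hat x)\in\mathcal T\}.\tag{3}$$

**Proposition 4.** *Assume (U). There are $\delta,c,k_0>0$ such that for large $N$, $k_0\le k\le cN$, every $\hat x$ and every $\mathcal G_k$-measurable $\bar x$,*

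$$\mathbb P\big(\Omega,\ \mathcal R,\ \hat x\in\mathcal M(ck),\ \|\hat x-\bar x\|\le\delta\big)\le e^{-ck}.$$

The proof occupies the rest of this section. Suppose that the proposition fails. Then along a sequence we have $k\to\infty$, $k/N\to0$ and $\delta\to0$, and there is an event $E\subset\Omega\cap\mathcal R$ of probability $e^{-o(k)}$ on which $\hat x\in\mathcal M(o(k))$ and $\|\hat x-\bar x\|\le\delta$. We may assume that $\|\bar x\|$ is bounded.

Two reductions preserve the bound $\mathbb P(E)\ge e^{-o(k)}$. First, if an estimate fails with probability at most $e^{-c(\varepsilon)k}$ for every fixed tolerance $\varepsilon$, we may impose it on $E$ with a tolerance tending slowly to zero. Second, by splitting $E$ and passing to a subsequence, we may assume that a bounded random quantity converges uniformly on $E$. All error terms below are uniform on $E$. In particular, we impose $\|\Sigma-I\|_{\rm op}=o(1)$.

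### 3.2. Microscopic response

Write $x=(x_S,x')$ and $\xi=(x_S-x^\circ_S,0)\in\mathbb R^{2k}$. Splitting the residual along the range of $U$ gives

$$H(x)=H_0(x')+\tfrac12|z-\Sigma\xi-\Gamma(x'-\bar x')|^2+\sum_{j\in S}J(x_j),$$

where $H_0$ is $\mathcal G_k$-measurable and $z=U^{\mathsf T}w-\Gamma(\bar x'-x^\circ_{S^c})$.

Given $\mathcal G_k$, the pairs $(z_j,(U^{\mathsf T}w)_j)$ are i.i.d. centred Gaussian. Their covariance is $\sigma^2$, and the variance of $z_j$ is $\sigma^2+\|\bar x'-x^\circ_{S^c}\|^2$. We may assume that this variance converges to some $\tau^2$. By (R1), $\tau(\hat x)\to\tau$, so $\tau\in\mathcal T$. We impose the law of large numbers for the second moments of these pairs, on each half of the coordinates. We also impose it for the empirical law of $(x^\circ_j,z_j)_{j\in S}$, which then tends to the law of $(X_0,\tau Z)$ by (R2).

Subtract a constant from $H_0$ so that its minimum over $\|x'-\bar x'\|\le\delta$ is zero, and define

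$$L(q)=\min_{\|x'-\bar x'\|\le\delta}\Big\{H_0(x')+\tfrac12|q-\Gamma(x'-\bar x')|^2\Big\},\qquad q\in\mathbb R^{2k}.$$

The function $\sqrt{2L(q)}$ is a minimum of Euclidean norms. It is therefore $1$-Lipschitz in $q$ and $\delta$-Lipschitz in the standard Gaussian matrix $\sqrt M\Gamma$. Its conditional law depends only on $|q|$.

Fix a large constant $R$. By Gaussian concentration and a net, $\sqrt{2L(q)}$ is within $3\varepsilon\sqrt k$ of its conditional mean for all $|q|\le R\sqrt k$, except with probability

$$2(3R/\varepsilon)^{2k}\exp(-\varepsilon^2k/2\delta^2).$$

This is exponentially small because $\delta\to0$. Testing the minimizer of $H_0$ also gives $L(0)\le k$, except with exponentially small probability. We may therefore assume on $E$ that

$$L(q)=O(k),\qquad L(q)=L(q')+o(k)\qquad\text{whenever }|q|=|q'|\le R\sqrt k.\tag{4}$$

Put $\hat q=z-\Sigma\hat\xi$, $\pi=\Gamma(\hat x'-\bar x')$ and $u=\hat q-\pi=U^{\mathsf T}r$. By (R1), $|\hat q|\le(R-1)\sqrt k$ if $R$ is large enough. The last $k$ coordinates show that $|\hat q|\ge c\sqrt k$.

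Near-optimality of $\hat x$ in the variable $x'$ gives $H_0(\hat x')+\frac12|u|^2=L(\hat q)+o(k)$. Hence $|u|=O(\sqrt k)$. Using $\hat x'$ as a competitor in $L(q)$, we obtain

$$L(q)\le L(\hat q)+u\cdot(q-\hat q)+\tfrac12|q-\hat q|^2+o(k).\tag{5}$$

If $|q|=|\hat q|$, then $\frac12|q-\hat q|^2=-\hat q\cdot(q-\hat q)$. So (4) and (5) give $\pi\cdot(q-\hat q)\le o(k)$. Choosing $q$ parallel to $\pi$ yields $|\pi||\hat q|-\pi\cdot\hat q\le o(k)$. The ratio $|\pi|/|\hat q|$ is bounded, and we may assume that it converges to $1-s$ for some $s\le1$. Then

$$u=s\hat q+o(\sqrt k).\tag{6}$$

Now apply (5) at the point $|q|\hat q/|\hat q|$ and use (4) and (6). For $|q|\le R\sqrt k$ this gives

$$L(q)\le L(\hat q)+\frac s2\big(|q|^2-|\hat q|^2\big)+C\big(|q|-|\hat q|\big)^2+o(k).\tag{7}$$

### 3.3. Effective single-body problem

Since $B^{\mathsf T}r=\Sigma u$, the first $k$ coordinates of (6) read

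$$v_S=s(x^\circ_S+z_S-\hat x_S)+o(\sqrt k).\tag{8}$$

The last $k$ coordinates and (R3) give

$$\|r\|^2\to s^2\tau^2,\qquad\langle r,w\rangle\to s\sigma^2.\tag{9}$$

Take any sequence of outcomes in $E$. Let $(X_0,\tau Z,X)$ be a subsequential weak limit of the empirical law of $(x^\circ_j,z_j,\hat x_j)_{j\in S}$, and put $h(t,x)=\frac s2(t-x)^2+J(x)$. We claim that $X$ minimizes $h(X_0+\tau Z,\cdot)$ almost surely.

Suppose not. By lower semicontinuity there are $\tilde x\in\mathbb R$, $\gamma>0$ and a bounded open set of pairs $(t,x)$, of positive limiting mass, on which $h(t,x)>h(t,\tilde x)+\gamma$. For a small fixed $\theta$, choose $\lfloor\theta k\rfloor$ indices $j\in S$ with $(x_j^\circ+z_j,\hat x_j)$ in this set. Replace $\hat x_j$ by $\tilde x$ at these indices and reoptimize $x'$ in its ball. This changes $|q|^2$ by $O(\theta k)$. By (7), $H$ changes by at most

$$-\gamma\theta k+C\theta^2k+o(k).$$

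The new point is at distance $o(1)$ from $\hat x$. For small $\theta$ this contradicts $\hat x\in\mathcal M(o(k))$, which proves the claim.

The claim excludes $s<0$, because $J$ is bounded and $h(t,\cdot)$ then has no minimizer. If $s=0$, it gives $X=0$. By (R2), $\hat x$ is then within $o(1)$ of a vector with $o(N)$ nonzero entries, while $\|r\|\to0$ by (9). But for a small $\theta_0>0$, a union bound shows that $w$ has distance at least $\sigma\sqrt M/2$ from the span of $Ax^\circ$ and any $\theta_0N$ columns, except with probability $e^{-cN}$. We impose this on $E$. Hence $s>0$ and $X=\eta_s(X_0+\tau Z)$.

By (8) and (R2), the full empirical law of $(x^\circ,\hat x,v)$ converges weakly to that of $(X_0,X,V)$, where $V=s(X_0+\tau Z-X)$.

The squared entries of $v$ are uniformly integrable. To see this, compare $\hat x$ with $\hat x+\gamma v_I$ for an index set $I$. Here $\gamma\le C_A^{-2}$ is fixed so that $\gamma\|v\|\le\delta_0$. The comparison gives

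$$\tfrac\gamma2|v_I|^2\le|I|\sup J+o(k).$$

We can therefore pass to the limit in the identity $\langle v,\hat x-x^\circ\rangle=\langle r,w\rangle-\|r\|^2$. With $\tilde Q=\alpha^{-1}\mathbb E(X-X_0)^2$, this gives

$$\frac{\mathbb E[ZX]}{\alpha\tau}=\frac{\sigma^2+\tilde Q}{\tau^2}-s .$$

Fatou's lemma gives $\tilde Q\le\tau^2-\sigma^2$. Since $X$ is unbounded, $\tilde Q>0$, so $\tau>\sigma$.

Let $p=\eta_s'(X_0+\tau Z)$, the derivative being taken away from the jumps. The jumps are upward, so Gaussian integration by parts gives $\mathbb Ep\le\mathbb E[ZX]/\tau$, with equality only if $\eta_s$ is continuous. Thus $\mathbb Ep\le\alpha(1-s)$, and equality forces $(s,\tau)$ to be an RS solution. By (U),

$$\mathbb Ep<\alpha(1-s),\qquad\text{or}\qquad\mathbb Ep=\alpha(1-s)\ \text{ and }\ \mathbb Ep^2>\alpha.\tag{10}$$

### 3.4. De Almeida–Thouless condition

The following lemma says that approximate fixed points of AMP with the statistics (10) do not exist. It is proved in Appendix A.

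**Lemma 5.** *Let $s\in(0,1]$ and $\tau>\sigma$ satisfy (10). There is $\varepsilon>0$ such that, for large $N$ and with probability at least $1-e^{-\varepsilon N}$, no $z\in\mathbb R^N$ has the following three properties, where $e=\eta_s(x^\circ+z)-x^\circ$ and $r=w-Ae$:*

- *(i) $\|z-e-s^{-1}A^{\mathsf T}r\|\le\varepsilon$;*
- *(ii) $(\|e\|^2,\langle z,e\rangle,\|r\|^2,\langle r,w\rangle)$ is within $\varepsilon$ of $(\tau^2-\sigma^2,(1-s)\tau^2,s^2\tau^2,s\sigma^2)$;*
- *(iii) the empirical law of $x^\circ+z$ is within $\varepsilon$ of the law of $X_0+\tau Z$ in the bounded Lipschitz metric.*

On $E$, consider $z^*=\hat x-x^\circ+v/s$. By Section 3.3 it satisfies (iii) with an error $o(1)$. The differences $\hat x_i-\eta_s(x^\circ_i+z^*_i)$ tend to zero in empirical measure and are bounded by $|v_i|/s+C$. Uniform integrability gives $\|\hat x-\eta_s(x^\circ+z^*)\|\to0$.

Properties (i) and (ii) now follow from (9) and from $\langle v,\hat x-x^\circ\rangle\to s\sigma^2-s^2\tau^2$. Lemma 5 gives $\mathbb P(E)\le e^{-\varepsilon N}$, a contradiction. This proves Proposition 4. $\square$

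## 4. Hardness and instability beyond the AT line

In this section $\delta$ is the constant of Proposition 4. Both theorems will hold with $\delta/4$.

Let $\mathcal U=\{\|\Sigma-I\|_{\rm op}\le\frac12\}$. This event belongs to $\mathcal G_k$, and $\mathbb P(\mathcal U^c)\le e^{-cN}$ when $k\le cN$. For a function $g(G)$ with values in a Hilbert space, set $\tilde g=\vartheta(\|A\|_{\rm op})g$. Here $\vartheta$ equals $1$ on $[0,C_A]$, vanishes beyond $C_A+1$, and is linear in between.

**Lemma 6.** *For $g$ in the Gaussian Sobolev space,*

$$\mathbb E\Big[\mathbf 1_{\mathcal U}\big|\tilde g-\mathbb E[\tilde g\mid\mathcal G_k]\big|^2\Big]\le C\frac kN\big(\mathbb E|\nabla g|^2+\mathbb E|g|^2\big).$$

*Proof.* View $\nabla\tilde g$ as an $M\times(N+1)$ matrix. The conditional Gaussian Poincaré inequality bounds the left side by

$$\mathbb E[\mathbf 1_{\mathcal U}|U^{\mathsf T}\nabla\tilde g|^2]\le4\,\mathbb E|B^{\mathsf T}\nabla\tilde g|^2.$$

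The average of $|B^{\mathsf T}\nabla\tilde g|^2$ over $S$ and $B'$ equals $\frac kN|A^{\mathsf T}\nabla\tilde g|^2+\frac kM|\nabla\tilde g|^2$. Finally, $\|A\|_{\rm op}\le C_A+1$ wherever $\nabla\tilde g\ne0$. $\square$

### 4.1. Proof of Theorem 1

Project $f$ onto a fixed ball that contains $\{x:\tau(x)\in\mathcal T\}$. This increases neither its sensitivity nor its distance to $\mathcal M(\Delta)$. Let $E$ be the event that some point of $\mathcal M(\Delta)$ is within $\delta/2$ of $f$, and let $\hat x$ be a measurable selection of such a point.

Take $k=\lceil C'(1+\Delta+\log(N/d))\rceil$ with $C'$ large. If $k>cN$, the asserted bound exceeds one when $C$ is large. Otherwise put $\bar x=\mathbb E[\tilde f\mid\mathcal G_k]$. By (3), Proposition 4 and Lemma 6,

$$\begin{aligned}\mathbb P(E\cap\Omega)&\le2\,\mathbb P(E\cap\Omega\cap\mathcal R)\\&\le2e^{-ck}+2\,\mathbb P(\mathcal U^c)+2\,\mathbb P(\Omega,\ \mathcal U,\ \|f-\bar x\|>\delta/2)\le Ckd/N.\end{aligned}$$

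Adding $\mathbb P(\Omega^c)$ completes the proof. $\square$

### 4.2. Proof of Theorem 2

The predictor $\bar x$ need not be smooth. We use instead the invariance of $H$ under rotations $G\mapsto OG$ of $\mathbb R^M$. Write $|\cdot|_2$ for the $L^2$ norm and $P_K$ for conditional expectation given the first $M-K$ rows.

**Lemma 7.** *If $F$ is rotation invariant and lies in the Wiener chaos of order $m\ge1$, then*

$$|P_KF|_2^2\le\frac2K\Big(1+\frac Mm\Big)|F|_2^2 .$$

*Proof.* It suffices to treat scalar $F$. Identify it with a symmetric tensor in $(\mathbb R^M\otimes\mathbb R^{N+1})^{\otimes m}$. Let $\gamma_1,\dots,\gamma_K$ be independent standard Gaussian vectors in $\mathbb R^M$. Let $P$ project each factor $\mathbb R^M$ onto their orthogonal complement. By invariance, $|PF|=|P_KF|_2$.

Let $T_j$ be the sum of the actions of $\gamma_j\gamma_j^{\mathsf T}$ on the $m$ factors. Then $PT_j=0$ and $\mathbb ET_j=m$, so

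$$(Km)^2|P_KF|_2^2\le\mathbb E\Big|\sum_j(T_j-m)F\Big|^2=K\,\mathbb E|(T_1-m)F|^2 .$$

Define $E_{\mu\nu}$ in the same way from the matrix unit $e_\mu e_\nu^{\mathsf T}$. Wick's formula gives

$$\mathbb E|(T_1-m)F|^2=\sum_{\mu,\nu}\big(|E_{\mu\nu}F|^2+E_{\mu\nu}F\cdot E_{\nu\mu}F\big)\le2\sum_{\mu,\nu}|E_{\mu\nu}F|^2 .$$

The operator $\sum_{\mu,\nu}E_{\nu\mu}E_{\mu\nu}$ is $mM$ plus a sum of $m(m-1)$ transpositions of the factors $\mathbb R^M$. The right side is thus at most $2m(M+m)|F|^2$. $\square$

We may assume that $K$ is large. Choose a map $\Phi$ from $\mathbb R^N$ to the unit sphere of a Hilbert space that realizes the Gaussian kernel

$$\Phi(x)\cdot\Phi(x')=K^{-\|x-x'\|^2/(2\delta^2)}.$$

Put $F=\Phi(\hat x)\mathbf 1\{\Omega,\ \hat x\in\mathcal M(0)\}$, which is rotation invariant. Let $g$ be its projection onto the chaoses of order at most $d=M/\sqrt K$. Then $\mathbb E|\nabla g|^2\le d|g|_2^2$. Since $P_K$ preserves each chaos, Lemma 7 gives

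$$|P_K(F-g)|_2\le2K^{-1/4}.\tag{11}$$

To bound $g$, take $k=\lceil C'\log K\rceil$. On the support of $F$, let $\chi=\mathbf 1_{\mathcal R}/\mathbb P(\mathcal R\mid G)$, which is at most $2$ by (3). We have $|g|_2^2=\mathbb E[F\cdot g]=\mathbb E[\chi F\cdot\tilde g]$. On $\mathcal U$, replace $\tilde g$ by $\mathbb E[\tilde g\mid\mathcal G_k]$ and use Lemma 6. This yields

$$|g|_2\le\big|\mathbb E[\chi F\mid\mathcal G_k]\big|_2+C\sqrt{kd/N}+Ce^{-cN}.$$

Let primes denote a conditionally independent copy given $\mathcal G_k$. The copy $\hat x'$ is a function of $\mathcal G_k$ and independent randomness, so it can serve as the predictor in Proposition 4. Therefore

$$\big|\mathbb E[\chi F\mid\mathcal G_k]\big|_2^2=\mathbb E[\chi\chi'F\cdot F']\le4\big(e^{-ck}+K^{-1/2}\big).$$

Together with (11), this gives $|P_KF|_2\le CK^{-1/4}\sqrt{\log K}$. Finally,

$$K^{-1/32}\,\mathbb P\big(\Omega,\ \hat x\in\mathcal M(0),\ \|\hat x-\bar x\|\le\delta/4\big)\le\mathbb E[F\cdot\Phi(\bar x)]\le|P_KF|_2 .$$

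Since $\frac14-\frac1{32}>\frac15$, the theorem follows. $\square$

## 5. Approximate message passing in the stable phase

We now prove Theorem 3. Matching Gordon's lower bound by AMP follows [7], and applying a Gaussian comparison after conditioning on AMP follows Celentano [21]. The additional point is that, for SCAD and MCP, the AT condition supplies the convexity needed in the scalar problem.

### 5.1. Macroscopic analysis

Put $\rho=s\tau$ and define, for $b>0$,

$$\mathcal E(b)=\frac{b\sigma^2}2+\frac{\rho^2}{2b}-\frac{\rho^2}2+\frac1\alpha\mathbb E\min_x\Big\{\frac b2x^2-\rho Zx+J(x)\Big\}.$$

By (1), $\mathcal E'(s)=0$ and $\mathcal E(s)=\rho^2/2+\alpha^{-1}\mathbb EJ(\eta_s(\tau Z))$. The next two lemmas are proved in Appendices B and C.

**Lemma 8.** *Under the assumptions of Theorem 3, $\mathcal E$ is strictly convex on $[b_0,\infty)$ for some $b_0\in(0,s)$. If $\alpha\ge1$, it is strictly convex on $(0,\infty)$.*

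**Lemma 9.** *For SCAD, MCP and $\ell_0$, with any $\alpha$ and $x^\circ$ as in Section 2, there are $R,c>0$ such that with high probability $\{H\le\inf H+cM\}\subset\{\|x\|\le R\}$.*

Set $\tau_+=\rho/b_0$. When $\alpha\ge1$, we choose $b_0$ so small that $\mathcal B$ contains the ball of Lemma 9. The result for this finite $\tau_+$ then implies the result for $\tau_+=\infty$.

We apply state evolution [22, 23] to (2). For fixed $t$, the empirical law of $(z^1,\dots,z^{t+1})$ converges in probability, in the 2-Wasserstein metric, to a centred Gaussian law. Moreover $\langle y,\omega^j\rangle\to\sigma^2$. The three quantities

$$\langle z^{i+1},z^{j+1}\rangle,\qquad\langle\omega^i,\omega^j\rangle,\qquad\sigma^2+\langle x^i,x^j\rangle$$

have a common limit $C_{ij}$, with $C_{jj}=\tau^2$.

Let $\Psi(c)=\sigma^2+\alpha^{-1}\mathbb E\,\eta_s(z)\eta_s(z')$, where $z,z'$ are centred Gaussian with variance $\tau^2$ and covariance $c$. Then $\Psi(0)=\sigma^2$, $\Psi(\tau^2)=\tau^2$ and $0<\Psi'\le\mathcal A$ on $(-\tau^2,\tau^2)$. For $i<j$ we have $C_{ij}=c_i$, where $c_0=\sigma^2$ and $c_{i+1}=\Psi(c_i)$. As in [24], $c_i$ increases to $\tau^2$ without reaching it.

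It follows that the matrix $(C_{ij})$ is positive definite. Also $y-Ax^t=\omega^t-(1-s)\omega^{t-1}$. Letting $N\to\infty$ and then $t\to\infty$, we get

$$\|x^{t+1}-x^t\|\to0,\qquad H(x^t)/M\to\mathcal E(s).\tag{12}$$

### 5.2. Proof of Theorem 3

Put $\mathbf A=[y/(\sigma\sqrt M),-A]$ and $\mathbf x=(\sigma\sqrt M,x)$. Then $\mathbf A$ has i.i.d. $\mathcal N(0,1/M)$ entries, $\mathbf A\mathbf x=y-Ax$, and $T:=\|\mathbf x\|=\tau(x)$.

Condition on $\mathbf A\mathbf x^j$ and $\mathbf A^{\mathsf T}\omega^j$ for $j\le t$. Let $\Pi$ be the projection onto the span of the $\omega^j$, which contains every $\mathbf A\mathbf x^j$. Decompose orthogonally

$$\mathbf x=\sum_{j\le t}a_j\mathbf x^j+\mathbf x_\perp,$$

and call the norms of the two parts $T_\parallel$ and $T_\perp$. By Gaussian conditioning, $(I-\Pi)\mathbf A\mathbf x=(I-\Pi)\tilde{\mathbf A}\mathbf x_\perp$ for an independent copy $\tilde{\mathbf A}$. Below, $o(1)$ refers to $N\to\infty$ at fixed $t$ and is uniform on $\mathcal B$, where the $a_j$ are bounded.

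From (2), $\mathbf A^{\mathsf T}\omega^j=\mathbf x^j-(0,z^{j+1})$ up to $o(1)$ in $\|\cdot\|$. Pairing $\mathbf A\mathbf x$ with $\sum a_j\omega^j$, whose norm is $T_\parallel+o(1)$, gives

$$T_\parallel\|\Pi\mathbf A\mathbf x\|\ge T_\parallel^2-\Big\langle\sum_ja_jz^{j+1},x\Big\rangle-o(1).$$

We combine this with the elementary inequalities

$$\tfrac12\|\mathbf A\mathbf x\|^2\ge\rho\|\mathbf A\mathbf x\|-\tfrac12\rho^2,\qquad T\|\mathbf A\mathbf x\|\ge T_\parallel\|\Pi\mathbf A\mathbf x\|+T_\perp\|(I-\Pi)\tilde{\mathbf A}\mathbf x_\perp\|.$$

Gordon's inequality [25, 26] states the following. Let $W$ be a standard Gaussian matrix, let $g,g'$ be independent standard Gaussian vectors, and let $v,\psi$ be continuous on a compact set. Then for every real $c$,

$$\mathbb P\big(\min_x\{|Wv(x)|+\psi(x)\}<c\big)\le2\,\mathbb P\big(\min_x\{|g'||v(x)|-g\cdot v(x)+\psi(x)\}\le c\big).$$

For lower bounds, it lets us replace $\|(I-\Pi)\tilde{\mathbf A}\mathbf x_\perp\|$ by $T_\perp-\langle g,x\rangle+o(1)$, with $g$ standard Gaussian in $\mathbb R^N$. Thus a lower bound on $H/M$ over $\{x\in\mathcal B:\|x-x^t\|\ge\varepsilon\}$ follows, up to $o(1)$, from a lower bound over this set on

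$$\mathcal L(x)=\rho T-\frac{\rho^2}2-\rho\langle g_x,x\rangle+\frac1M\sum_iJ(x_i),\qquad g_x=\frac1T\Big(\sum_ja_jz^{j+1}+T_\perp g\Big).$$

The coefficients of $g_x$ range over a compact set. Uniformly in $x$, the empirical law of $(\tau g_x,z^{t+1})$ is therefore asymptotically Gaussian, with variances $\tau^2$ and a covariance $c_x=(\tau/T)\langle\mathbf x,\mathbf x^t\rangle+o(1)$.

Put $b=\rho/T\ge b_0$. Adding and subtracting $b\|x\|^2/2$ gives

$$\mathcal L(x)=\mathcal E(b)+\frac1M\sum_i\big(h_i(x_i)-\min h_i\big)+o(1),\qquad h_i(u)=\frac b2u^2-\rho(g_x)_iu+J(u).$$

Suppose that $\mathcal L(x)\le\mathcal E(s)+3\gamma$. Write $o_\gamma(1)$ for quantities that vanish with $\gamma$, uniformly in $t$. Lemma 8 gives $b=s+o_\gamma(1)$, hence $T=\tau+o_\gamma(1)$. Since $s>\kappa$, the $h_i$ are then uniformly strongly convex, and $\|x-\eta_s(\tau g_x)\|=o_\gamma(1)$. Therefore

$$\langle\mathbf x,\mathbf x^{t+1}\rangle=\Psi(c_x)+o_\gamma(1).$$

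By (12), the left side also equals $c_x+o_\gamma(1)+o_t(1)$, where $o_t(1)\to0$ as $t\to\infty$. But $\Psi(c)-c\ge(1-\mathcal A)(\tau^2-c)$. Hence $c_x$ is close to $\tau^2$, and $\|x-x^t\|=o_\gamma(1)+o_t(1)$.

Given $\varepsilon$, fix $\gamma$ small and then $t$ large. With high probability, every $x\in\mathcal B$ with $\|x-x^t\|\ge\varepsilon$ has $H(x)/M>\mathcal E(s)+2\gamma$. By (12), $H(x^t)/M<\mathcal E(s)+\gamma$, and $x^t\in\mathcal B$. This proves part 1.

For part 2, $\tau(x^t)^2\to C_{tt}=\tau^2$. On the convex set $\Omega$, induction in (2) shows that $x^t$ is Lipschitz in $G$, with a constant independent of $N$. Composing it with the metric projection onto $\Omega$ gives a map $f$ of bounded sensitivity $d$.

This $f$ is symmetric in the rows. By the Poincaré inequality, resampling $K$ rows changes it by at most $2KdN/M^2$ in mean square for $\|\cdot\|$. Part 3 now follows from part 1. $\square$

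## 6. Phase diagram and coordinate descent

### 6.1. The global minimizer

In the unstable phase we can take $\mathcal T$ large enough to cover the ball of Lemma 9. Theorems 1 and 2 then give the following.

**Corollary 10.** *Let $J$ be SCAD, MCP or $\ell_0$, in the unstable phase. Let $\hat x$ be a global minimizer, with ties broken by a rule that depends only on $H$. There is $\delta>0$ with the following properties.*

1. *If $f$ has sensitivity at most $d$, where $1\le d=o(N)$, then $\mathbb P(\|f-\hat x\|\le\delta)\to0$.*
2. *For such $f$ and any $\Delta=o(N/d)$, we have $\mathbb P(H(f)\le H(\hat x)+\Delta)\to0$.*
3. *If $K\to\infty$, however slowly, and $\bar x$ is computed from the first $M-K$ observations, then $\mathbb P(\|\bar x-\hat x\|\le\delta)\to0$.*

The $\ell_0$ penalty is always in the unstable phase, because $\eta_s$ is never continuous. For SCAD and MCP, an RS solution requires $s>\kappa$ and $\alpha(1-s)\ge\mathbb P(|X_0+\tau Z|>\lambda/s)$. The parameters are therefore in the unstable phase, for every signal, whenever

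$$\mathbb P(\sigma|Z|>\lambda/\kappa)\ge\alpha(1-\kappa).$$

For $\alpha\le1$ this includes all sufficiently small $\lambda$ at the conventional SCAD value $a=3.7$.

Now take SCAD or MCP with $x^\circ=0$. For $\alpha\ge1$, Corollary 10 and Theorem 3 show that the sensitivity needed to approximate the global minimizer to a small fixed accuracy is $O(1)$ in the stable phase and is not $o(N)$ in the unstable phase. For $\alpha<1$, the same holds for the task of finding a bounded minimizer on some macroscopic ball.

For $\alpha<1$ we can say more when the stable solution is the only one with $\mathcal A\le1$, as the numerical observations of [4] indicate. Then (U) holds for every compact $\mathcal T\subset[\tau_+,\infty)$. Either the global minimizer lies in $\mathcal B$ and AMP approximates it, or it lies outside and Theorems 1 and 2 apply to it.

### 6.2. Coordinate descent

Let $J$ be SCAD or MCP with $\kappa<1$, so that $\eta_1$ is Lipschitz with some constant $L_0$. The CD of [4, 6] updates $x_j\leftarrow\eta_1(x_j+A_j\cdot(y-Ax))$ cyclically.

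**Corollary 11.** *In the unstable phase there are $c,\delta>0$ with the following property. Start CD from a point that is independent of the data and has $\|x\|=O(1)$. For any sequence $n\le c\log N$, the iterate after $n$ sweeps is with high probability at distance more than $\delta$ from every global minimizer.*

*Proof.* Let $W$ be the strictly lower triangular part of $A^{\mathsf T}A$, and let $W'=A^{\mathsf T}A-I-W$. One sweep solves

$$x^+=\eta_1(A^{\mathsf T}y-W'x-Wx^+).$$

Divide the indices into consecutive blocks of length about $\theta N$. By dyadic subdivision, a diagonal block of $W$ is a sum over scales of direct sums of matrices $A_{I'}^{\mathsf T}A_I$, where $I,I'$ are adjacent intervals of comparable length. With high probability, each of these has operator norm at most $C\sqrt{(|I|+\log N)/N}$. Summing over scales bounds the diagonal blocks by $C\sqrt\theta+o(1)$, which is below $1/(2L_0)$ for small $\theta$.

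On the intersection of this event with $\Omega$, both $W$ and $W'$ have bounded operator norm. Solving block by block shows that the solution of $x^+=\eta_1(h-Wx^+)$ is $C$-Lipschitz in $h$. Between two data sets in this event, $W$ and $W'$ change by at most $C|G-\tilde G|/\sqrt M$ in Hilbert–Schmidt norm.

By induction, the $n$th iterate is $C^n$-Lipschitz in $G$ on the event. Its Kirszbraun extension has sensitivity $C^{2n}\le\sqrt N$ if $c$ is small. Theorem 1 and Lemma 9 complete the proof. $\square$

## 7. Conclusion and discussion

Beyond the AT line, the failure of AMP observed in [4] is shared by every algorithm of sensitivity $o(N)$. The reason is that the minimizer itself depends macroscopically on a bounded number of observations. This occurs for SCAD and MCP even when their one-dimensional thresholding rules are continuous. For pure-noise data, the strict AT condition restores both computability and stability, in the sense of Theorem 3.

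Several questions remain. Our lower bounds concern algorithms of low sensitivity and do not exclude all polynomial-time algorithms. The theorems do not decide the marginal case $\mathcal A=1$. For $\alpha<1$, we have not shown that the AMP solution is the unconstrained global minimizer throughout the stable phase. Corollary 11 addresses one direction of the conjecture of [4], on a logarithmic time scale, and we have not proved convergence of CD in the stable phase. Finally, the cavity construction uses rotation invariance, so other designs require a new argument.

## Appendix A. Proof of Lemma 5

This is a first moment calculation of Kac–Rice type, as in [8], smoothed so that it counts approximate solutions.

Let $I_1,\dots,I_L$ be the intervals on which $\eta_s$ is affine, and let $\eta^1,\dots,\eta^L$ be the affine extensions of the pieces to $\mathbb R$. For a labelling $\ell\in\{1,\dots,L\}^N$, put

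$$e_\ell(z)_i=\eta^{\ell_i}(x^\circ_i+z_i)-x^\circ_i,\qquad r_\ell=w-Ae_\ell,\qquad T_\ell(z)=z-e_\ell-s^{-1}A^{\mathsf T}r_\ell .$$

The map $T_\ell$ is affine. Its linear part is $D=I-P+A^{\mathsf T}AP/s$, where $P$ is the diagonal matrix of slopes $p_i\ge0$. Define

$$\psi(t)=\alpha^{-1}\mathbb E\log(1+tp)+st-\log(1+t).$$

Then $\psi(0)=0$, $\psi'(0)=\mathbb Ep/\alpha-(1-s)$ and $\psi''(0)=1-\mathbb Ep^2/\alpha$. By (10),

$$\psi_*:=\inf_{t\ge0}\psi(t)<0.$$

Put $\beta=|\psi_*|/10$.

### Stage 1: The determinant

Let $\mathcal S=\{i:p_i>0\}$, $\Lambda_i=s(1/p_i-1)$ and $\mathsf H=A_{\mathcal S}^{\mathsf T}A_{\mathcal S}+\operatorname{diag}(\Lambda_i)$. The matrix $D$ is block lower triangular, with diagonal blocks $\mathsf HP_{\mathcal S}/s$ and $I$. For $u\in(0,1)$, define $D_u$ by replacing $\mathsf H$ with $(\mathsf H^2)^{1/2}+uI$. Then on $\Omega$,

$$\|DD_u^{-1}\|_{\rm op}\le1,\qquad\|D_u^{-1}\|_{\rm op}\le C/u.$$

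We claim that for a small fixed $u$,

$$M^{-1}\log\det D_u\le s-1-\log s+\psi_*+\beta.\tag{A1}$$

This is to hold on $\Omega$, outside an event of probability $e^{-cN^2}$, for all labellings whose frequencies are close enough to the probabilities $\mathbb P(X_0+\tau Z\in I_l)$.

First let the frequencies converge to these probabilities. Put $\Lambda=s(1/p-1)$, and for $c\ge s$ define

$$\chi(c)=\frac1\alpha\mathbb E\Big[\frac{\mathbf 1_{p>0}}{\Lambda+c}\Big],\qquad Y(c)=c-\frac1{1+\chi(c)}.$$

By the Marchenko–Pastur theorem [27], the eigenvalue counting measure of $\mathsf H$, divided by $M$, converges in probability to a compactly supported measure $\nu$. For large $u$, its transform $m(u)=\int(t+u)^{-1}d\nu(t)$ satisfies $m=\chi(u+1/(1+m))$.

The function $1/(1+\chi)$ is proportional to a weighted harmonic mean of positive affine functions. It is therefore concave, and $Y$ is convex. Condition (10) gives $Y(s)\le0$, and $Y(c)\to\infty$. Let $s_*$ be the largest zero of $Y$. Then $Y\le0$ on $[s,s_*]$, and $Y$ has an analytic inverse $c(u)$ from $(0,\infty)$ onto $(s_*,\infty)$.

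For large $u$ we have $m(u)=\chi(c(u))$, so $m$ continues analytically along $(0,\infty)$. The Stieltjes transform of a positive measure is singular at the edge of its support, by Pringsheim's theorem. Hence $\nu$ is supported in $[0,\infty)$. With $b=c(u)-u$, we have

$$\int\log(t+u)\,d\nu(t)=\frac1\alpha\mathbb E\big[\mathbf 1_{p>0}\log(\Lambda+c(u))\big]+b-1-\log b .$$

Indeed, both sides have derivative $m(u)$, and their difference vanishes at infinity.

Add $\alpha^{-1}\mathbb E[\mathbf 1_{p>0}\log(p/s)]$ to obtain the limit of $M^{-1}\log\det D_u$. As $u\downarrow0$, this limit tends to

$$s-1-\log s+\psi(s_*/s-1).$$

With $c=s(1+t)$, we have $\psi'(t)=s(\chi(c)+1-1/c)$, which has the sign of $Y(c)$. Hence $\psi(s_*/s-1)=\psi_*$.

It remains to make this uniform in $\ell$. By the Hoffman–Wielandt inequality, $M^{-1}\log\det D_u$ is $C/(uN)$-Lipschitz in $G$ on $\Omega$. As in [28], fixed deviations on $\Omega$ have probability at most $e^{-cN^2}$, which permits a union bound over the $L^N$ labellings. Changing a fraction $\theta$ of the labels changes the quantity by $O(\theta\log(2/u))$, by interlacing. This proves (A1).

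### Stage 2: Weight of one approximate solution

A solution of (i) and (ii) has $\|z\|\le C_2-1$ on $\Omega$, for a constant $C_2$. Given $\gamma>0$, let $\mathcal W_\ell$ be the set of $z$ such that:

- $\|z\|\le C_2$;
- (ii) holds for $(e_\ell,r_\ell)$ with tolerance $\gamma$;
- $x^\circ_i+z_i\in I_{\ell_i}$ for all but $\gamma N$ indices.

Let $\phi_h$ be the density of $\mathcal N(0,h^2I_N)$, and define

$$\mathcal Z=\sum_\ell\int_{\mathcal W_\ell}\phi_h(T_\ell(z))\,dz .$$

With $u$ fixed, we choose $\gamma$, then $h\le\gamma$, then $\varepsilon$, each sufficiently small.

Suppose that $z^*$ satisfies (i)–(iii), and let $\ell$ be its true labelling. By (iii), (A1) applies to $\ell$. Substitute $z=z^*+hD_u^{-1}g$ with $|g|\le2\sqrt N$. Then $\|z-z^*\|\le Ch/u$, so at most $ChN/u^2$ coordinates move by more than $\sqrt h$. By (iii), at most $C(\sqrt h+\varepsilon/\sqrt h)N$ coordinates of $x^\circ+z^*$ lie within $\sqrt h$ of a breakpoint. Hence $z\in\mathcal W_\ell$.

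Moreover $|T_\ell(z)|\le\varepsilon\sqrt M+h|g|$. Integrating over $g$ and using (A1), we get

$$\mathcal Z\ge\tfrac12e^{-C\varepsilon N/h}(\det D_u)^{-1}\ge\exp\big(M[1-s+\log s-\psi_*-2\beta]\big).\tag{A2}$$

### Stage 3: First moment

Fix $\ell$ and $z$ satisfying the deterministic conditions in $\mathcal W_\ell$, and write $Q=\tau^2-\sigma^2$. The vector $e=e_\ell(z)$ is then deterministic, and $r\sim\mathcal N(0,(\tau^2+O(\gamma))I)$. The condition on $\|r\|^2$ has probability at most

$$\exp\big(M[\log s+\tfrac12(1-s^2)+O(\gamma)]\big).$$

Given such an $r$, the variable $\langle r,w\rangle$ is Gaussian, with mean $s^2\sigma^2+O(\gamma)$ and variance $(s^2\sigma^2Q+O(\gamma))/M$. The condition on it has probability at most

$$\exp\big(M[-\sigma^2(1-s)^2/(2Q)+O(\gamma)]\big).$$

Now condition on $w$ and $Ae$. Then $T_\ell(z)$ is distributed as $z-\mu e-s^{-1}\|r\|g_\perp$, where $g_\perp$ is standard Gaussian on $e^\perp$ and

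$$\mu=1+\frac{\langle r,w\rangle-\|r\|^2}{s\|e\|^2}=\frac{(1-s)\tau^2}Q+O(\gamma).$$

By (ii), $\|z-\mu e\|^2=\|z\|^2-(1-s)^2\tau^4/Q+O(\gamma)$. The conditional mean of $\phi_h(T_\ell(z))$ is a Gaussian density evaluated at $z-\mu e$. Its variance is $h^2$ along $e$ and $\tau^2+O(\gamma)$ on $e^\perp$. It is therefore at most

$$\frac Ch\,\phi_\tau(z)\exp\big(M[\tau^2(1-s)^2/(2Q)+O(\gamma)]\big).$$

The three exponents add up to $M[1-s+\log s+O(\gamma)]$. For a given $z$, at most $\exp(CN\gamma\log(1/\gamma))$ labellings contribute. Since $\phi_\tau$ integrates to one, small $\gamma$ and large $N$ give

$$\mathbb E\mathcal Z\le\exp\big(M[1-s+\log s+\beta]\big).$$

By Markov's inequality, (A2) has probability at most $e^{M(\psi_*+3\beta)}$. This is exponentially small, and so are the exceptional events of Stage 1. $\square$

## Appendix B. Proof of Lemma 8

Let $x(b,h)$ minimize $bx^2/2-hx+J(x)$. Away from its jumps, it satisfies $\partial_bx+x\,\partial_hx=0$. A jump from $x_-$ to $x_+>x_-$ moves with speed $dh/db=(x_++x_-)/2$, because the two minimum values agree. It therefore contributes $(x_+-x_-)^3/12\ge0$ to the distribution $\partial_b(x^2/2)+\partial_h(x^3/3)$. So this distribution is nonnegative.

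Write $x(b,\rho z)=(\rho/b)\zeta_b(z)$. Integrating against the Gaussian density gives, in the sense of distributions,

$$\mathcal E''(b)\ge\frac{\rho^2}{b^3}(1-l_b),\qquad l_b=\frac{\mathbb E[Z\zeta_b(Z)^3]}{3\alpha}.$$

The function $\zeta_b$ is odd, vanishes near $0$, and satisfies $0\le\zeta_b(z)\le z$ for $z\ge0$. Hence $l_b<1/\alpha$, which settles the case $\alpha\ge1$.

For $b>\kappa$, we have $\zeta_b(z)=z-J'(x(b,\rho z))/\rho$ when $z>z_0:=\lambda/\rho$, and $\zeta_b=0$ on $[0,z_0]$. Since $J'$ is nonincreasing on $(0,\infty)$, $l_b$ is continuous and nonincreasing in $b>\kappa$. It therefore suffices to prove $l_s\le\mathcal A$. With $\zeta=\zeta_s$, Gaussian integration by parts turns this into

$$\mathbb E[\zeta^2\zeta']\le\mathbb E[\zeta'^2].\tag{B1}$$

We use only that $0\le\zeta(z)\le z$, that $\zeta=0$ on $[0,z_0]$, and that $\zeta'\ge1$ beyond $z_0$. Let $j(\upsilon)=\upsilon/4$ for $\upsilon\le2$ and $j(\upsilon)=1-1/\upsilon$ for $\upsilon\ge2$. For $0\le x\le z$, define

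$$F(x,z)=x+x^2(z-x)j(xz),\qquad n=x^2+\partial_xF,\qquad m=zF-\partial_zF .$$

The function $F$ is $C^1$, and $e^{-z^2/2}F(\zeta(z),z)$ vanishes at $z_0$ and at infinity. Integrating its derivative gives

$$\int_{z_0}^\infty\zeta^2\zeta'e^{-z^2/2}dz=\int_{z_0}^\infty(n\zeta'-m)e^{-z^2/2}dz .$$

So (B1) follows if $p^2-np+m\ge0$ for all $p\ge1$.

If $xz\ge2$, then $n=2x(z-x)+2x/z$ and $m=x^2z(z-x)+x^2/z^2$. Hence

$$m-n^2/4=x^2(z-x)(xz-2)/z\ge0 .$$

If $\upsilon=xz\le2$, put $\omega=x(z-x)$, $e=(1-\upsilon/2)^2$ and $\beta=\omega(\upsilon-1)-e$, so that $\beta\le\omega$. Direct calculation gives $n=2+\beta$ and $m=1+\beta+\omega^2/4+\omega e$. For $p\ge1$,

$$p^2-np+m=(p-1)^2-\beta(p-1)+\frac{\omega^2}4+\omega e\ge\Big(p-1-\frac\omega2\Big)^2\ge0.\qquad\square$$

## Appendix C. Proof of Lemma 9

On the set in question, $\|Ax\|=O(1)$ with high probability. If $\alpha>1$, the smallest singular value of $A$ is bounded below, and the lemma follows.

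Let $\alpha\le1$ and fix a small $\theta>0$. Regress $y$ on the first $\lfloor(1-\theta^{3/2})M\rfloor$ columns. With high probability the squared residual is at most $C\theta^{3/2}M$. The coefficient error is spherically symmetric, with variance of order $\theta^{-3/2}$ per coordinate. Since $x^\circ$ is bounded, at least $\theta M$ coefficients have modulus at most $C\theta^{1/4}$. Setting $\lceil\theta M\rceil$ of them to zero keeps the squared residual below $C\theta^{3/2}M$. Hence, for small $\theta$,

$$\inf H\le M\big[(1-\theta)\sup J+C\theta^{3/2}\big]\le(1-\theta/2)M\sup J .$$

The penalty equals $\sup J$ outside a bounded interval. A point with $H(x)\le\inf H+\frac\theta4M\sup J$ therefore has at most $(1-\theta/4)M$ coordinates outside that interval.

The unit vectors with at most this many nonzero entries have an $\varepsilon$-net of size at most $2^N(3/\varepsilon)^{(1-\theta/4)M}$. Each net point $v$ satisfies $\mathbb P(|Av|\le(C_A+1)\varepsilon)\le(C\varepsilon)^M$. For small $\varepsilon$, it follows that with high probability $|Av|\ge\varepsilon|v|$ for all such sparse vectors. Applying this to the large coordinates of $x$ bounds $\|x\|$. $\square$
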